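# Intrinsic Means on the Sphere: NP-Hardness, Global Approximation and Nonconvex Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the complexity of computing the intrinsic (Fréchet) mean of $n$ points on the sphere $\mathbb S^{d-1}$ when the dimension is part of the input. We prove that the problem is NP-hard and has no fully polynomial approximation scheme unless P = NP. We then show that, for arbitrary data, a $(1+\varepsilon)$-approximate global minimizer can be found in time $O(nd+d\varepsilon^{-8})+\exp(\tilde O(\varepsilon^{-3/5}))$. The algorithm covers every power $p\ge1$ of the geodesic distance. Under the Exponential Time Hypothesis, the exponent $3/5$ cannot be lowered below $1/2$.

The proof uses global optimality to bound the third derivative of the cost in directions of small curvature. This allows a sequence of Gaussian guesses, with covariances adapted to the remaining uncertainty, to localize the minimizer. The method also applies to training a linear predictor with a smooth nonconvex loss. For losses with three bounded derivatives, it determines the optimal exponent, which is $2/3$.

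## 1 Introduction

### 1.1 Averaging on manifolds

Many representations in machine learning are unit vectors of high dimension, such as normalized embeddings and square roots of histograms. Clustering, normalizing or summarizing them requires an average. The average that respects the geometry is the Fréchet mean, which minimizes the sum of squared geodesic distances to the data.

In Euclidean space the mean is explicit, and even the geometric median can be computed in nearly linear time [8]. On simply connected spaces of nonpositive curvature the problem stays convex, and interior-point methods are available in important cases [16]. On the sphere, convexity is only local. The classical uniqueness theorems [1, 19] and iterative methods [2, 7] assume that the data lie in a hemisphere or a smaller ball.

Much less is known for arbitrary data. On the circle it suffices to compare $n$ candidates [17]. In higher dimension there are annealing [6] and branch-and-bound [10] methods, but they have no running time bound polynomial in $d$. NP-hardness has been proved for Wasserstein barycenters [4] and, recently, for means in $\mathbb R^d/\pm$ [22]. In both spaces the distance itself involves a combinatorial choice. For the sphere, to the best of our knowledge, neither hardness of the mean nor an approximation scheme was known.

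### 1.2 Nonconvex losses of linear predictors

A related problem is to minimize the empirical risk
$$
\mathcal R(v)=\frac1n\sum_{i=1}^n f_i(\langle v,x_i\rangle),\qquad |v|\le1,\quad |x_i|\le 1, \tag{1.1}
$$
with nonconvex losses $f_i$. Training a sigmoid neuron with the square loss is an example.

For Lipschitz losses, Zhang, Lee, Wainwright and Jordan [28] reach additive error $\varepsilon$ in time $\exp(\tilde O(\varepsilon^{-2}))\,\mathrm{poly}(n,d)$. Under a complexity hypothesis, this dependence is necessary for the rectified linear unit [14]. Kernel methods can be faster for certain analytic activations, but they return a predictor outside the class [26].

### 1.3 Intrinsic means on the sphere

Let $\vartheta(v,x)=\arccos\langle v,x\rangle$ be the geodesic distance and fix $p\ge1$. Given $x_1,\dots,x_n\in\mathbb S^{d-1}$ and positive weights $w_i$ of sum one, we consider
$$
\mathcal E(v)=\sum_{i=1}^n w_i\,\vartheta(v,x_i)^p=\sum_{i=1}^n w_i\,\varphi(\langle v,x_i\rangle),\qquad \mathcal E_*=\min_{|v|=1}\mathcal E(v), \tag{1.2}
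$$
where $\varphi=\arccos^p$. The case $p=2$ is the intrinsic mean, and $p=1$ is the spherical Weber problem. Minkowski's inequality gives
$$
|\mathcal E(v)^{1/p}-\mathcal E(v')^{1/p}|\le\vartheta(v,v')\le \mathcal E(v)^{1/p}+\mathcal E(v')^{1/p}. \tag{1.3}
$$

Problem (1.2) has two difficulties that (1.1) does not. The derivatives of $\varphi$ are unbounded on $(-1,1)$. We also ask for a relative error, although $\mathcal E_*$ may be arbitrarily small.

### 1.4 Main results and sketch of the proof

Running times count operations on real numbers, including elementary functions and Gaussian draws. Spectral decompositions are charged polynomial cost. ETH denotes the randomized Exponential Time Hypothesis [18]. Throughout, $0<\varepsilon\le1/2$.

**Theorem 1.1.** *Fix $p\ge1$. A randomized algorithm returns, for every instance of (1.2) and with probability at least $2/3$, a unit vector $v$ with $\mathcal E(v)\le(1+\varepsilon)\mathcal E_*$. Its running time is*
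$$
\underbrace{O(nd)}_{\text{sampling}}+\underbrace{O(d\varepsilon^{-8})}_{\text{change of basis}}+\underbrace{\exp\big(O(\varepsilon^{-3/5}\log^3(1/\varepsilon))\big)}_{\text{global search}} .
$$

**Theorem 1.2.** *Let $p=2$. There is a constant $c>0$ such that finding $v$ with $\mathcal E(v)\le(1+cd^{-2})\mathcal E_*$ is NP-hard, even with equal weights. Under ETH, for no $\beta<1/2$ can a $(1+\varepsilon)$-approximation be found in time $\exp(O(\varepsilon^{-\beta}))\,\mathrm{poly}(n,d)$.*

**Theorem 1.3.** *Let $\kappa\in\{3,4\}$, $\beta_3=2/3$ and $\beta_4=3/5$. Assume that $f_i\in C^\kappa[-2,2]$, that $|f_i^{(j)}|\le1$ for $1\le j\le\kappa$, and that the $f_i$ and their derivatives can be evaluated. Then (1.1) can be minimized to additive error $\varepsilon$, with probability at least $2/3$, in time*
$$
O(d\varepsilon^{-4})+\exp\big(O(\varepsilon^{-\beta_\kappa}\log^3(1/\varepsilon))\big).
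$$
*For $\kappa=3$ the exponent $2/3$ is optimal under ETH, even if a factor $\mathrm{poly}(n,d)$ is allowed.*

Full proofs are given in Sections 3–5. We outline the first one here.

*Proof of Theorem 1.1 (sketch).* Sampling reduces $n$ and $d$ to $\mathrm{poly}(1/\varepsilon)$. We then guess $\tilde O(s)$ coordinates of a minimizer. Its remaining part has correlation at most $s^{-1/2}$ with each rescaled data point. Near that part, the cost agrees with a known cubic polynomial up to $O(s^{-2})$.

Suppose the minimizer has been localized to an ellipsoid on which the Hessian form is at most $h$. A large third derivative on this ellipsoid would produce a better point on the sphere. This bounds the Frobenius norm of the third derivative by $O((h/s)^{1/4})$, in coordinates where the ellipsoid is a ball.

A Gaussian guess then determines the Hessian up to a small multiple of $h$, with probability
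$$
\exp\Big(-\tilde O\big(s+(h/s)^{1/4}h^{-1}\big)\Big).
$$
The first-order condition now gives an ellipsoid for $h/2$. The exponent stays $\tilde O(s)$ until $h=s^{-5/3}$. A semidefinite program finally returns us to the sphere, and we choose $s\approx\varepsilon^{-3/5}$. ∎

### 1.5 Discussion

Theorems 1.1 and 1.2 settle the approximability of the intrinsic mean. It admits a scheme that runs in linear time for each fixed $\varepsilon$, and no scheme polynomial in $1/\varepsilon$ under the usual complexity assumptions. We do not determine the best exponent, which under ETH lies in $[1/2,3/5]$. The constants are large, and we make no claim of practical efficiency.

Theorem 1.3 shows that three derivatives cannot give an exponent below $2/3$. Proposition 3.1 is the step that passes this barrier. The algorithm of Theorem 1.3 reads only $O(\varepsilon^{-2})$ independent examples, so it is also a proper agnostic learner. It improves the exponent $2$ of [28] for smooth losses.

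Several ingredients are known:

- The first step is sensitivity sampling [11].
- The greedy choice of a subspace is an energy-increment argument, as in weak regularity lemmas [13].
- The Gaussian shift estimate comes from the standard proof of the dual Sudakov inequality [21].
- The last step follows the semidefinite rounding of [23].
- Anandkumar and Ge [5] used third derivatives on subspaces of small curvature to escape degenerate saddle points. We use such a bound at the unknown global minimizer, to control the cost of finding it.

### 1.6 Organization of the paper

Section 2 describes the algorithm, and Section 3 proves its guarantees. Section 4 contains the lower bounds. The auxiliary lemmas are proved in Section 5.

## 2 The Algorithm and Its Implementation

We write $\|\cdot\|$ for the operator norm. For a symmetric matrix $H$, we put $H[a,b]=a^THb$, $H[a]=H[a,a]$ and $|H|=(H^2)^{1/2}$. For a symmetric 3-tensor $T$, the matrix $T[a,\cdot,\cdot]$ is denoted by $T(a)$.

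Constants in $C$, $O(\cdot)$ and $\lesssim$ depend only on $p$, or on the constant $C_0$ of Assumption 3.1. It suffices to reach the ratio $1+O(\varepsilon)$ for small $\varepsilon$. Set
$$
s=\lceil\varepsilon^{-3/5}\log(1/\varepsilon)\rceil,\qquad\text{so that}\quad s^{-2}\le\varepsilon .
$$
To *guess* a quantity means to draw it uniformly from a finite list, or from a grid of the stated precision.

### 2.1 Sampling

For $b\in\mathbb S^{d-1}$ define
$$
R=\mathcal E(b)^{1/p},\qquad a_i=\vartheta(b,x_i)^p+R^p,\qquad q_i=\frac{w_ia_i}{2R^p}. \tag{2.1}
$$
If $R=0$, then $b$ is optimal. Otherwise $q$ is a probability vector.

Draw $b$ from the data according to $w$. Then draw $N=\lceil\varepsilon^{-4}\rceil$ independent indices $i_k$ according to $q$, and set
$$
\widehat{\mathcal E}(v)=\frac{2R^p}{N}\sum_{k=1}^N\frac{\vartheta(v,x_{i_k})^p}{a_{i_k}} . \tag{2.2}
$$
This function depends only on the projection of $v$ onto the span of the sample. We work in that span, with one orthogonal direction added if there is one. The change of basis costs $O(dN^2)$.

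After normalizing the weights, we have an instance of (1.2) with $n,d\le s^8$. We denote it again by $\mathcal E$, and let $v^*$ be one of its minimizers.

### 2.2 Flattening

Recompute (2.1) for the new instance, with $b$ its best data point. Then make three guesses.

1. Guess an index $o$. Write $x_i=\langle x_i,x_o\rangle x_o+\ell_iy_i$, where $\ell_i\ge0$ and $y_i\perp x_o$ is a unit vector. Take $y_i=0$ if $\ell_i=0$.
2. Guess at most $\lceil4s\log s\rceil$ indices. Let $W$ be spanned by the corresponding $y_i$, by $x_o$, and by the $\min\{s,d\}$ leading eigenvectors of $\sum_iq_iy_iy_i^T$. Let $\Pi$ be the projection onto $W^\perp\cong\mathbb R^m$, and put $z_i=\Pi y_i$.
3. Write $v^*=t_ox_o+e+ru^*$, where $e\in W\cap x_o^\perp$, $r=|\Pi v^*|$ and $ru^*=\Pi v^*$. Guess the sign of $t_o$, and guess $1-|t_o|\in[0,R^2]$ within $s^{-20}R^2$. Guess $e$ and $r$, both of size at most $R$, within $s^{-20}R$.

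Put $v_1=t_ox_o+e$. For unit vectors $u\in W^\perp$ we have $\mathcal E(v_1+ru)=2R^pF(u)$, where
$$
F(u)=\sum_iq_i\psi_i(\langle u,z_i\rangle),\qquad \psi_i(\zeta)=a_i^{-1}\varphi\big(\langle v_1,x_i\rangle+r\ell_i\zeta\big). \tag{2.3}
$$
Substituting the guesses gives approximations $\alpha_{ij}$ of $\psi_i^{(j)}(0)$ for $j=1,2,3$.

### 2.3 Refinement

Guess the Lagrange multiplier $\lambda=\langle\nabla F(u^*),u^*\rangle$ within $s^{-2}$, and call the guess $\hat\lambda$. Define
$$
P(u)=\sum_iq_i\sum_{j=1}^3\frac{\alpha_{ij}}{j!}\langle u,z_i\rangle^j-\frac{\hat\lambda}2|u|^2,\qquad T=\nabla^3P=\sum_iq_i\alpha_{i3}z_i^{\otimes3}, \tag{2.4}
$$
$$
\|u\|_z=\max_i|\langle u,z_i\rangle|,\qquad D=\{u:\ |u|\le1,\ \|u\|_z\le2s^{-1/2}\}.
$$

A *state* is a triple $(h,K,c)$ with $h>0$, $K\succeq hI$ and $c\in D$. We start from $(h_0,h_0I,0)$, with $h_0$ a large constant, and apply the following step while $h\ge s^{-5/3}$. It uses $\theta=1/500$ and $S=C_1s\log s$, with $C_1$ a large constant.

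> **Algorithm 1 (one refinement step).**
>
> 1. Put $B=hK^{-1}$, $\tilde P(y)=h^{-1}P(c+B^{1/2}y)$ and $\tilde T=\nabla^3\tilde P$.
> 2. Put $\Gamma=\sum_j\tilde T(e_j)^2$, where $(e_j)$ is the standard basis, and $G=I+\Gamma/s$. Define the seminorm
> $$\|y\|_\sharp=\max\big\{(\Gamma[y]/s)^{1/2},\ \|G^{-1/2}\tilde T(y)G^{-1/2}\|\big\}.$$
> 3. Draw $\xi\sim\mathcal N(0,I/S)$ and put $\hat H=\nabla^2\tilde P(\xi)$.
> 4. Find $y_0$ in the convex set $\mathcal C=\{y:\ c+B^{1/2}y\in D,\ |y|\le4,\ \|y-\xi\|_\sharp\le2\theta\}$.
> 5. Put $g(y)=\nabla\tilde P(y_0)+\hat H(y-y_0)$. Find $y_1\in\mathcal C$ with $|G^{-1/2}g(y_1)|\le18\theta$.
> 6. Put $Y=G^{-1/2}\hat HG^{-1/2}$ and $M=G^{1/2}(|Y|+2\theta I)G^{1/2}$. Return
> $$h_+=h/2,\qquad K_+=K^{1/2}MK^{1/2}+h_+I,\qquad c_+=c+B^{1/2}y_1 .$$

### 2.4 Return to the sphere

For the final state, define the norm
$$
\|\delta\|_\circ=\max\big\{(K[\delta]/h)^{1/2},\ \|K^{-1/2}T(\delta)K^{-1/2}\|,\ \sqrt s\,\|\delta\|_z\big\}. \tag{2.5}
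$$
It equals $\|\mathcal M(\delta)\|$ for a linear map $\mathcal M$ into block-diagonal symmetric matrices of order $2m+n+1$. For the first term, use the block $\left(\begin{smallmatrix}0&a^T\\a&0\end{smallmatrix}\right)$ with $a=(K/h)^{1/2}\delta$.

Solve, within a factor two, the convex program
$$
\text{maximize}\quad 2\sqrt{\Sigma[c]}+\operatorname{tr}\Sigma\qquad\text{subject to}\quad\Sigma\succeq0,\quad\sum_{j,k}\Sigma_{jk}\mathcal M(e_j)\mathcal M(e_k)\preceq16I . \tag{2.6}
$$
Draw $\xi\sim\mathcal N(0,\Sigma)$, and change its sign if necessary so that $\langle c,\xi\rangle\ge0$. Return the unit vector $u=c+t\xi$ with $t\ge0$.

### 2.5 The complete scheme

Convex programs are solved by the ellipsoid method [15] with a fixed budget of $\mathrm{poly}(s)$ operations. A run is abandoned if a step fails or is undefined.

> **Algorithm 2.**
>
> 1. Sample once as in Section 2.1. Record all sampled points $\pm x_i$ as candidates.
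> 2. Run Sections 2.2–2.4 independently $\exp(Cs\log^2s)$ times. In each run, record the normalization of $v_1$ and, if the run finishes, that of $v_1+ru$, using the guessed $v_1$ and $r$.
> 3. Return the candidate with the smallest sampled cost.

## 3 Global approximation guarantees

### 3.1 The result for flat problems

We analyze Sections 2.3 and 2.4 for a general function $F(u)=\sum_{i\le n}q_i\psi_i(\langle u,z_i\rangle)$, with $u\in\mathbb R^m$ and $q$ a probability vector. Throughout, $s$ is sufficiently large and $n,m\le s^8$.

**Assumption 3.1.** For some $\kappa\in\{3,4\}$ and $C_0\ge1$:

1. $|z_i|\le1$ and $\sum_iq_iz_iz_i^T\preceq I/s$;
2. $\psi_i\in C^\kappa[-\frac1{32},\frac1{32}]$, and $|\psi_i^{(j)}|\le C_0$ there for $1\le j\le\kappa$;
3. $u^*$ minimizes $F$ among unit vectors with $\|u\|_z\le\frac1{32}$, and $\|u^*\|_z\le s^{-1/2}$;
4. $|\alpha_{ij}-\psi_i^{(j)}(0)|\le s^{-2}$ for $1\le j<\kappa$.

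**Theorem 3.1.** *Under Assumption 3.1, given $q_i$, $z_i$ and $\alpha_{ij}$, a procedure of cost $\mathrm{poly}(s)$ returns, with probability at least $\exp(-Cs\log^2s)$, a unit vector $u$ such that*
$$
F(u)-F(u^*)\lesssim\begin{cases}s^{-5/3}\log^{3/2}s,&\kappa=4,\\ s^{-3/2}\log s,&\kappa=3.\end{cases}
$$
*For $\kappa=4$, it is the procedure of Sections 2.3 and 2.4.*

Let $L(u)=F(u)-\frac\lambda2|u|^2$ and $H_*=\nabla^2L(u^*)$. Then $|\lambda|\le C_0$ and $\nabla L(u^*)=0$. On the unit sphere, $L$ and $F$ differ by a constant.

**Definition 3.1.** A state $(h,K,c)$ is *correct* if $\pm H_*\preceq K$ and $K[c-u^*]\le9h$.

The initial state is correct for $h_0\ge2C_0$.

### 3.2 Auxiliary lemmas

**Lemma 3.1.** *With probability at least $4/5$, every $(1+O(\varepsilon))$-approximate minimizer of (2.2) is a $(1+O(\varepsilon))$-approximate minimizer of the original cost.*

**Lemma 3.2.** *In Section 2.2 we have $R^p\le2^p\mathcal E_*$. Moreover, either some point $\pm x_i$ is within $O(\varepsilon R)$ of $v^*$, or the following holds with probability at least $\exp(-Cs\log^2s)$. The guesses have the stated precision, and either $r\le\varepsilon R$ or (2.3) satisfies Assumption 3.1 with $\kappa=4$ and $C_0=C_0(p)$.*

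**Lemma 3.3.** *(i) If $A_j$ are symmetric matrices of order $k$ and $\gamma_j$ are independent standard normal variables, then*
$$
\mathbb E\Big\|\sum_j\gamma_jA_j\Big\|\le\sqrt{2\log(2k)}\,\Big\|\sum_jA_j^2\Big\|^{1/2}.
$$
*(ii) If $\xi\sim\mathcal N(0,I/S)$ and $Z=-Z$ is measurable, then $\mathbb P(\xi\in y+Z)\ge e^{-S|y|^2/2}\,\mathbb P(\xi\in Z)$.*

**Lemma 3.4.** *If $|c|\le1$ and $\|u^*-c\|_\circ\le4$, then with probability at least $1/20$ the output of Section 2.4 satisfies $\|u-u^*\|_\circ\lesssim\sqrt{\log s}$.*

### 3.3 Proof of the result for flat problems

Assume that $|\hat\lambda-\lambda|\le s^{-2}$, which has probability $\gtrsim s^{-2}$. Until further notice, $\kappa=4$. By Assumption 3.1(1) and Cauchy–Schwarz,
$$
\sum_iq_i|\langle a,z_i\rangle|\le\frac{|a|}{\sqrt s},\qquad\sum_iq_i|\langle a,z_i\rangle\langle b,z_i\rangle|\le\frac{|a||b|}s . \tag{3.1}
$$

Let $T_*=\nabla^3L(u^*)$. By (3.1), both $T$ and $T_*$ have trilinear norm $O(1/s)$.

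At the point $\langle u^*,z_i\rangle$, the first three derivatives of $\psi_i$ and of its cubic model differ by $O(s^{-3/2})$, $O(s^{-1})$ and $O(s^{-1/2})$ respectively. Hence (3.1) gives
$$
|\nabla P(u^*)|+\|\nabla^2P(u^*)-H_*\|\lesssim s^{-2},\qquad|(T-T_*)[\delta,\delta,\delta]|\lesssim s^{-3/2}\|\delta\|_z|\delta|^2 . \tag{3.2}
$$
For $\|\delta\|_z\le1/64$, Taylor's formula at $u^*$ reads
$$
L(u^*+\delta)-L(u^*)=\tfrac12H_*[\delta]+\tfrac16T_*[\delta,\delta,\delta]+O\big(\|\delta\|_z^2|\delta|^2/s\big). \tag{3.3}
$$

**Proposition 3.1.** *In a correct state with $h\ge s^{-5/3}$, the tensor $\tilde T$ of Algorithm 1 satisfies*
$$
\|\tilde T\|_F^2\lesssim h^{-3/2}s^{-1/2}\le s^2 .
$$

*Proof.* Put $J_i=Bz_i$. Since $B\preceq I$, we have
$$
|J_i|\le1,\qquad|H_*[J_i]|\le K[J_i]=hB[z_i]\le h .
$$
Since $\tilde T=h^{-1}\sum_iq_i\alpha_{i3}(B^{1/2}z_i)^{\otimes3}$, we also have
$$
\|\tilde T\|_F^2=h^{-2}\sum_iq_i\alpha_{i3}T[J_i,J_i,J_i].
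$$
By (3.2) and $s^{-3/2}\le\sqrt{h/s}$, it suffices to prove
$$
\sum_iq_i|T_*[J_i,J_i,J_i]|\lesssim\sqrt{h/s}. \tag{3.4}
$$

Recall that $\|\nabla^2F(u^*)\|\le C_0/s$. If $|\lambda|\ge(C_0+1)/s$, then $|H_*[J]|\ge|J|^2/s$ for all $J$. In that case $|T_*[J_i,J_i,J_i]|\lesssim|J_i|/s\le\sqrt{h/s}$, and (3.4) follows. We may therefore assume that $\|H_*\|\lesssim1/s$.

First let $J\perp u^*$ with $|J|\le1$, and let $0<t\le1/128$. Put
$$
\delta=\pm tJ-au^*,\qquad a=1-\sqrt{1-t^2|J|^2}\in[0,t^2].
$$
Then $u^*+\delta$ is a unit vector and $\|\delta\|_z\le|\delta|\le2t$. By optimality of $u^*$, the left-hand side of (3.3) is nonnegative for both signs. Expanding and dividing by $t^3$ gives
$$
|T_*[J,J,J]|\lesssim\frac{|H_*[J]|}t+|H_*[J,u^*]|+\frac ts .
$$
Take $t$ to be a small constant times $\sqrt{s|H_*[J]|}$, or let $t\to0$ if $H_*[J]=0$. This is admissible because $\|H_*\|\lesssim1/s$. We obtain
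$$
|T_*[J,J,J]|\lesssim\sqrt{|H_*[J]|/s}+|H_*[J,u^*]|. \tag{3.5}
$$

Now write $J_i=J_i'+b_iu^*$ with $J_i'\perp u^*$, and put $\nu_i=H_*[J_i,u^*]$. Then
$$
|H_*[J_i']|\le h+2|b_i\nu_i|+Cb_i^2/s,\qquad|H_*[J_i',u^*]|\le|\nu_i|+C|b_i|/s .
$$
Replacing $J_i$ by $J_i'$ changes the cubic form by $O(|b_i|/s)$. Using (3.5) and $\sqrt{|b_i\nu_i|/s}\le|b_i|/s+|\nu_i|$, we get
$$
|T_*[J_i,J_i,J_i]|\lesssim\sqrt{h/s}+|b_i|/s+|\nu_i| .
$$
Finally, $b_i=\langle Bu^*,z_i\rangle$ and $\nu_i=\langle BH_*u^*,z_i\rangle$. By (3.1), the $q$-average of the last two terms is $O(s^{-3/2})$. This proves (3.4). ∎

**Proposition 3.2.** *Let $(h,K,c)$ be correct, with $h\ge s^{-5/3}$. With probability at least $\exp(-Cs\log s)$, both feasibility problems of Algorithm 1 have solutions, and every choice of solutions gives a correct state with*
$$
\pm T(c_+-u^*)\preceq2K_+,\qquad K_+\preceq CsK . \tag{3.6}
$$

*Proof.* Let $y^*=B^{-1/2}(u^*-c)$ and $\tilde H_*=K^{-1/2}H_*K^{-1/2}$. Correctness means that $|y^*|\le3$ and $\|\tilde H_*\|\le1$.

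*The Gaussian guess.* Proposition 3.1 gives $\operatorname{tr}\Gamma=\|\tilde T\|_F^2\lesssim s^2$. Since $G\succeq I$,
$$
\sum_j\big(G^{-1/2}\tilde T(e_j)G^{-1/2}\big)^2\preceq G^{-1/2}\Gamma G^{-1/2}\preceq sI .
$$
These two bounds and Lemma 3.3(i) give $\mathbb E\|\xi\|_\sharp\lesssim(s\log s/S)^{1/2}$. For large $C_1$, Markov's inequality yields $\mathbb P(\|\xi\|_\sharp\le\theta)\ge1/2$.

By Lemma 3.3(ii), the event $\|\xi-y^*\|_\sharp\le\theta$ has probability at least $\frac12e^{-9S/2}$. We work on this event. Then $y^*\in\mathcal C$, and every $y\in\mathcal C$ satisfies
$$
\|y-y^*\|_\sharp\le3\theta,\qquad G[y-y^*]\le49+9\theta^2\le64 . \tag{3.7}
$$

*The Hessian.* Since $s^{-2}/h\le s^{-1/3}$, estimate (3.2) gives
$$
|\nabla\tilde P(y^*)|\le\theta,\qquad\|\nabla^2\tilde P(y^*)-\tilde H_*\|\le\theta .
$$
Also $\nabla^2\tilde P(y^*)-\hat H=\tilde T(y^*-\xi)$. Therefore
$$
\|G^{-1/2}\tilde H_*G^{-1/2}-Y\|\le2\theta . \tag{3.8}
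$$
This implies $\pm\tilde H_*\preceq M$, and hence $\pm H_*\preceq K_+$.

*The center.* Because $\tilde P$ is cubic,
$$
\nabla\tilde P(y^*)-g(y^*)=\tilde T\Big(\frac{y^*+y_0}2-\xi\Big)(y^*-y_0).
$$
By the definition of $\|\cdot\|_\sharp$ and (3.7),
$$
|G^{-1/2}g(y^*)|\le\theta+2\theta\cdot8=17\theta .
$$
So step 5 is feasible.

For any solution $y_1$, put $\zeta=G^{1/2}(y_1-y^*)$. Then $|\zeta|\le8$ and
$$
|Y\zeta|=|G^{-1/2}(g(y_1)-g(y^*))|\le35\theta .
$$
Consequently,
$$
M[y_1-y^*]\le|\zeta||Y\zeta|+2\theta|\zeta|^2\le408\theta\le1 .
$$
Since $K^{1/2}(c_+-u^*)=\sqrt h\,(y_1-y^*)$ and $|c_+-u^*|\le2$, we get
$$
K_+[c_+-u^*]\le h+4h_+=6h_+ .
$$
The new state is therefore correct.

*The bounds (3.6).* We have $T(c_+-u^*)=K^{1/2}\tilde T(y_1-y^*)K^{1/2}$. By (3.7),
$$
\pm\tilde T(y_1-y^*)\preceq3\theta G\preceq2M,
$$
which gives the first bound. By (3.8), $\|Y\|\le1+2\theta$. Hence $M\preceq2G\preceq CsI$, which gives the second. ∎

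*Proof of Theorem 3.1.* Let $\kappa=4$. There are $O(\log s)$ refinement steps. By Proposition 3.2, all of them succeed with probability at least $\exp(-Cs\log^2s)$.

In that event the final state has $h<s^{-5/3}$. Correctness, (3.6) and $c\in D$ give $\|u^*-c\|_\circ\le3$. By Lemma 3.4, with constant probability we obtain a unit vector $u=u^*+\delta$ with $\|\delta\|_\circ\le\Lambda:=C\sqrt{\log s}$. Thus
$$
|H_*[\delta]|\le\Lambda^2h,\qquad|T[\delta,\delta,\delta]|\le\Lambda K[\delta]\le\Lambda^3h,\qquad\|\delta\|_z\le\Lambda s^{-1/2},\qquad|\delta|\le2 .
$$
From (3.2) and (3.3), $F(u)-F(u^*)\lesssim\Lambda^3h+\Lambda^2s^{-2}$, as required.

We next check the cost. In a successful run, (3.6) keeps $\|K\|\le\exp(O(\log^2s))$. In steps 4 and 5, every constraint except $|u|\le1$ holds at $u^*$ with inverse-polynomial slack. Moving $u^*$ slightly toward the origin shows that the feasible sets contain balls of radius $\exp(-O(\log^2s))$.

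The feasible set of (2.6) contains such a ball around a small multiple of $I$, and it lies in $\{\operatorname{tr}\Sigma\le16\}$. All these sets have polynomial-time separation oracles. The ellipsoid method therefore needs only $\mathrm{poly}(s)$ operations.

Now let $\kappa=3$. Drop the cubic terms from (2.4), so that $T=0$ and $H=\nabla^2P$ is constant. The argument for (3.2) gives
$$
|\nabla P(u^*)|+\|H-H_*\|\le h:=Cs^{-3/2}.
$$
Instead of refining, find $c\in D$ with $|\nabla P(c)|\le2h$ and put $K=|H|+hI$. Then $\pm H_*\preceq K$ and $|H(c-u^*)|\le3h$, so $K[c-u^*]\le10h$.

Lemma 3.4 again gives $\|\delta\|_\circ\le\Lambda$. The second-order Taylor formula and (3.1) yield
$$
F(u)-F(u^*)\lesssim K[\delta]+\|\delta\|_z|\delta|^2/s\lesssim s^{-3/2}\log s .\qquad∎
$$

### 3.4 Proof of the main upper bounds

*Proof of Theorem 1.1.* Consider the sampled instance. By (1.3) and $R^p\le2^p\mathcal E_*$, moving a near-optimal point by $O(\varepsilon R)$ changes its cost by $O(\varepsilon\mathcal E_*)$.

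Thus, if some $\pm x_i$ is within $O(\varepsilon R)$ of $v^*$, it is a good candidate. If the guesses are accurate and $r\le\varepsilon R$, so is the normalized guess of $v_1$.

In the remaining case of Lemma 3.2, Theorem 3.1 gives
$$
\mathcal E(v_1+ru)\le\mathcal E_*+CR^ps^{-5/3}\log^{3/2}s\le(1+O(\varepsilon))\mathcal E_* .
$$
Using the guessed $v_1$ and $r$ moves this point by only $O(s^{-20}R)$.

One run succeeds with probability at least $\exp(-Cs\log^2s)$, and the repetitions raise this to $0.99$. Lemma 3.1 transfers the guarantee to the original instance. The running time follows from $s\log^2s\lesssim\varepsilon^{-3/5}\log^3(1/\varepsilon)$. ∎

*Proof of the upper bounds in Theorem 1.3.* Subtract constants so that $f_i(0)=0$, and sample $\lceil\varepsilon^{-2}\rceil$ examples. By inequality (5.1) below and Markov's inequality, the sampled risk is uniformly within $O(\varepsilon)$ of $\mathcal R$ with probability $0.9$.

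Pass to the span of the sample, and append a zero coordinate to each example. This turns the ball constraint into a sphere constraint, as in the lifting used for phase retrieval in [12]. Let $v^*$ be a minimizer, let $q$ be uniform on the sample, and put $s=\lceil\varepsilon^{-\beta_\kappa}\log(1/\varepsilon)\rceil$.

Start with $W$ spanned by the $s$ leading eigenvectors of $\sum_iq_ix_ix_i^T$, and apply Lemma 5.1 with $y_i=x_i$. Guess the added indices, and guess $v_1=v^*-\Pi v^*$ and $r=|\Pi v^*|$ within $s^{-20}$. These guesses succeed with probability $\exp(-O(s\log^2s))$.

If $r\le s^{-2}$, the normalized guess of $v_1$ is good enough, because the risk is 1-Lipschitz. Otherwise Assumption 3.1 holds with
$$
z_i=\Pi x_i,\qquad\psi_i(\zeta)=f_i(\langle v_1,x_i\rangle+r\zeta).
$$
Theorem 3.1 gives error $O(\varepsilon)$. We conclude by repetition, as before. ∎

## 4 Lower bounds

Let a cubic graph on $k$ vertices be given. For $\chi\in\{\pm1\}^k$, let $U(\chi)$ be the fraction of uncut edges, and put $U_*=\min_\chi U(\chi)$. We use two known facts.

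- There is a constant $\gamma_0>0$ such that finding $\chi$ with $U(\chi)\le U_*+\gamma_0$ is NP-hard [3, 24].
- Under ETH, this task cannot be done in time $\exp(O(k^a))$ for any $a<1$. This follows by composing the sparsification lemma [18], the quasi-linear PCP theorem [9], and the linear-size reductions of [3, 24].

*Proof of Theorem 1.2.* Let $\gamma\le\min\{1/2,\gamma_0/13\}$ be the reciprocal of an integer, and put $\eta=\gamma/k$. In dimension $d=k$, take the following data:

- the points $\pm e_j$, each of weight $(1-\eta)/(2k)$;
- for every edge $jl$, the points $\pm(e_j+e_l)/\sqrt2$, each of weight $\eta/(3k)$.

The points are specified by integer directions. Polynomially many repetitions make all weights equal.

Since $\arccos t=\pi/2-\arcsin t$,
$$
\mathcal E(v)=\frac{\pi^2}4+\frac{1-\eta}k\sum_j\arcsin^2v_j+\frac{2\eta}{3k}\sum_{jl\text{ edge}}\arcsin^2\frac{v_j+v_l}{\sqrt2}.
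$$
The series $\arcsin^2t=t^2+t^4/3+\cdots$ has nonnegative coefficients. Put
$$
\mathcal E_0=\frac{\pi^2}4+(1-\eta)\Big(\frac1k+\frac1{3k^2}\Big).
$$
For sign vectors $\chi$, the series gives
$$
k^2\big(\mathcal E(\chi/\sqrt k)-\mathcal E_0\big)=2\gamma U(\chi)+O(1/k). \tag{4.1}
$$

Now let $v$ be any unit vector. Put $y=\sqrt k\,v$ and $\chi=\operatorname{sign}y$, breaking ties arbitrarily, and let
$$
\Delta^2=\frac1k\sum_j(y_j^2-1)^2=\frac1k\sum_jy_j^4-1 .
$$
Then $|y-\chi|\le\sqrt k\,\Delta$ and $|y+\chi|\le2\sqrt k$.

The quadratic form $\sum_{jl}(y_j+y_l)^2$ has norm at most $6$, and its value at $\chi$ is $6kU(\chi)$. Its value at $y$ is therefore at least $6kU(\chi)-12k\Delta$. Using $1-\eta\ge1/2$, we obtain
$$
k^2(\mathcal E(v)-\mathcal E_0)\ge\frac{\Delta^2}6+2\gamma U(\chi)-4\gamma\Delta\ge2\gamma U(\chi)-24\gamma^2 . \tag{4.2}
$$

Take $\varepsilon=\gamma^2/(10k^2)$. Since $\mathcal E_*\le\pi^2<10$, a $(1+\varepsilon)$-approximation $v$ has additive error at most $\gamma^2/k^2$. For large $k$, (4.1) and (4.2) then give
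$$
U(\operatorname{sign}v)\le U_*+13\gamma\le U_*+\gamma_0 .
$$
This proves NP-hardness. A running time $\exp(O(\varepsilon^{-\beta}))\,\mathrm{poly}(n,d)$ would become $\exp(O(k^{2\beta}))\,\mathrm{poly}(k)$, which contradicts ETH for $\beta<1/2$. ∎

*Proof of the lower bound in Theorem 1.3.* Let
$$
f(y)=\frac{(y^2-1)^2}{(1+y^2)^2},\qquad g(y)=\frac{2y^2}{1+y^2}.
$$
Both functions and their first three derivatives are bounded on $\mathbb R$. Moreover, $f(y)\ge\frac15\min\{1,(|y|-1)^2\}$.

For each vertex $j$, take the example $e_j$ with loss $ck^{-3/2}f(\sqrt k\,t)$. For each edge $jl$, take the example $(e_j+e_l)/2$ with loss $c\gamma k^{-3/2}g(\sqrt k\,t)$. For a small absolute constant $c$ and any $\gamma\le1$, these $n=5k/2$ losses have their first three derivatives bounded by one.

Put $y=\sqrt k\,v$, $\chi=\operatorname{sign}y$ and $\mu_j=\min\{1,|y_j-\chi_j|\}$. Since $g$ is bounded and Lipschitz, with $g(0)=0$ and $g(\pm1)=1$,
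$$
\frac{nk^{3/2}}c\,\mathcal R(v)\ge\frac32\gamma kU(\chi)+\sum_j\Big(\frac{\mu_j^2}5-C\gamma\mu_j\Big)\ge\frac32\gamma kU(\chi)-C\gamma^2k .
$$
At $v=\chi/\sqrt k$, the left-hand side equals $\frac32\gamma kU(\chi)$.

An additive error $\varepsilon=c\gamma^2k^{-3/2}$ therefore gives $U(\operatorname{sign}v)\le U_*+O(\gamma)$. For a small constant $\gamma$, ETH excludes every exponent $\beta$ with $3\beta/2<1$. ∎

## 5 Auxiliary Results and Proofs

### 5.1 Uniform convergence, greedy subspaces and derivative bounds

We use the following consequence of symmetrization and contraction [25, Chapter 26]. Let $(g_k,\zeta_k)$, $k\le N$, be independent and identically distributed pairs. Assume that $g_k:\mathbb R\to\mathbb R$ is $A$-Lipschitz and that $|\zeta_k|\le1$. Then
$$
\mathbb E\sup_{|a|\le1}\Big|\frac1N\sum_kg_k(\langle a,\zeta_k\rangle)-\mathbb Eg_1(\langle a,\zeta_1\rangle)\Big|\lesssim\frac{A+\sup|g_1(0)|}{\sqrt N}. \tag{5.1}
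$$

**Lemma 5.1.** *Let $|y_i|\le1$, and let $v^*$ be at distance $r_0$ from a subspace $W$. After adding at most $\lceil4s\log s\rceil$ of the $y_i$ to $W$, the projection $\Pi$ onto $W^\perp$ satisfies*
$$
|\Pi v^*|\le s^{-2}r_0\qquad\text{or}\qquad\max_i|\langle\Pi v^*,y_i\rangle|\le s^{-1/2}|\Pi v^*| .
$$

*Proof.* While the second condition fails, add a vector $y_i$ that violates it. This reduces $|\Pi v^*|^2$ by $\langle\Pi v^*,y_i\rangle^2/|\Pi y_i|^2\ge|\Pi v^*|^2/s$. After $\lceil4s\log s\rceil$ steps, the first condition holds. ∎

**Lemma 5.2.** *If $|t|<1$, $|t'-t|\le(1-|t|)/2$ and $0\le j\le4$, then*
$$
|\varphi^{(j)}(t')|\lesssim\varphi(t)(1-|t|)^{-j}.
$$

*Proof.* In the open unit disc, $\arccos z$ is holomorphic, bounded and has no zeros. It is asymptotic to $\sqrt{2(1-z)}$ as $z\to1$. Hence $\varphi$ extends holomorphically to the disc, with $|\varphi(z)|\lesssim|1-z|^{p/2}$.

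If $|z-t|<1-|t|$, then $|1-z|\le2(1-t)\le\arccos^2t$. Thus $|\varphi(z)|\lesssim\varphi(t)$ on this smaller disc, and Cauchy's estimates give the claim. ∎

### 5.2 Proofs of the auxiliary lemmas

*Proof of Lemma 3.1.* Here $\mathcal E$ and $v^*$ refer to the original instance. By (1.3), $\mathbb E\,\mathcal E(b)\le2^p\mathcal E_*$. So $R^p\le10\cdot2^p\mathcal E_*$ with probability at least $0.9$. Fix such a point $b$.

The total weight in (2.2) is an average of independent variables in $[0,2]$ with mean one. For small $\varepsilon$, it is at least $1/2$ with probability $0.95$. Also $\widehat{\mathcal E}(b)\le2R^p$. On this event, (1.3) shows that the ball
$$
\mathcal B=\{v:\ \vartheta(v,b)\le12R\}
$$
contains $v^*$ and every $v$ with $\widehat{\mathcal E}(v)\le2\widehat{\mathcal E}(b)$. It therefore suffices to show that $\sup_{\mathcal B}|\widehat{\mathcal E}-\mathcal E|\lesssim\varepsilon R^p$ with probability $0.95$.

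Put $\rho_i=\vartheta(b,x_i)+R$, and define
$$
\Psi(v)=\Big(\frac{v-b}R,\ \frac{|v-b|^2}{R^2}\Big),\qquad\zeta_i=\Big(-\frac{2R(x_i-b)}{\rho_i^2},\ \frac{R^2}{\rho_i^2}\Big).
$$
Both vectors have norm $O(1)$ for $v\in\mathcal B$, and
$$
|v-x_i|^2=|b-x_i|^2+\rho_i^2\langle\Psi(v),\zeta_i\rangle .
$$
Hence $\vartheta(v,x_i)^p/a_i=g_i(\langle\Psi(v),\zeta_i\rangle)$ for some function $g_i$.

On $\mathcal B$ we have $\vartheta(v,x_i)\le12\rho_i$, while $a_i\ge2^{1-p}\rho_i^p$. Since $\arccos$ is $\frac12$-Hölder, it follows that $|g_i|\lesssim1$ and $|g_i(t)-g_i(t')|\lesssim|t-t'|^{1/2}$ on the relevant domain.

The function $t\mapsto\inf_{t'}\{g_i(t')+|t-t'|/\varepsilon\}$ is $\varepsilon^{-1}$-Lipschitz on $\mathbb R$. It is within $O(\varepsilon)$ of $g_i$ on that domain. Since (2.2) is unbiased, (5.1) gives
$$
\mathbb E\sup_{\mathcal B}|\widehat{\mathcal E}-\mathcal E|\lesssim R^p\Big(\varepsilon+\frac1{\varepsilon\sqrt N}\Big)\lesssim\varepsilon R^p .
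$$
Markov's inequality completes the proof. ∎

*Proof of Lemma 3.2.* Some data point is within $\mathcal E_*^{1/p}$ of $v^*$. By (1.3), this gives $\mathcal E_*\le R^p\le2^p\mathcal E_*$. Also $\vartheta(v^*,b)\le2R$.

Put $t_i=\langle v^*,x_i\rangle$ and $\sigma_i=\sqrt{1-t_i^2}$. The triangle inequality gives
$$
\varphi(t_i)\lesssim a_i . \tag{5.2}
$$
Choose $o$ to minimize $\sigma_i$, so that $\sigma_o\le R$. If $\sigma_o\le\varepsilon R$, then one of $\pm x_o$ is within $\pi\varepsilon R/2$ of $v^*$. We may therefore assume that $\sigma_i\ge s^{-2}R$ for every $i$.

For unit vectors $x,x'$, the norm $\|xx^T-x'x'^T\|$ is the sine of their angle. Hence
$$
\ell_i\le\sigma_i+\sigma_o\le2\sigma_i .
$$
Choose the additional indices by Lemma 5.1. Since $x_o\in W$, we have $|e|\le\sigma_o$, $r\le\sigma_o$ and $1-|t_o|\le\sigma_o^2$. All guessed quantities are thus in their stated ranges. As $n\le s^8$ and $\dim W\lesssim s\log s$, the guesses succeed with probability at least $\exp(-Cs\log^2s)$.

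The first alternative of Lemma 5.1 gives $r\le\varepsilon R$. Otherwise the second alternative and the optimality of $v^*$ give Assumption 3.1(3). Part (1) holds because we removed the $s$ leading eigenvectors of a positive semidefinite matrix of trace at most one.

For part (2), note that
$$
r\ell_i\le2\sigma_i^2\le4(1-|t_i|),\qquad t_i=\langle v_1,x_i\rangle+r\ell_i\langle u^*,z_i\rangle .
$$
If $|\zeta|\le1/32$ and $s\ge1024$, the argument of $\varphi$ in (2.3) is therefore within $(1-|t_i|)/4$ of $t_i$. Lemma 5.2 and (5.2) give, for $1\le j\le4$,
$$
|\psi_i^{(j)}(\zeta)|\lesssim\frac{\varphi(t_i)}{a_i}\Big(\frac{r\ell_i}{1-|t_i|}\Big)^j\lesssim1 .
$$

For part (4), write $\langle v_1,x_i\rangle=t_o\langle x_o,x_i\rangle+\ell_i\langle e,y_i\rangle$. The guesses determine both this number and $r\ell_i$ within
$$
s^{-20}(R^2+2\sigma_iR)\le3s^{-16}\sigma_i^2 .
$$
By Lemma 5.2, the resulting error in $\psi_i^{(j)}(0)=a_i^{-1}(r\ell_i)^j\varphi^{(j)}(\langle v_1,x_i\rangle)$ is $O(s^{-16})$ for $1\le j\le3$. ∎

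*Proof of Lemma 3.3.* Part (i) is [27, Theorem 4.1.1]. For (ii), a change of variables and the symmetry of $Z$ give
$$
\mathbb P(\xi\in y+Z)=e^{-S|y|^2/2}\,\mathbb E\big[\mathbf 1_Z(\xi)\cosh(S\langle y,\xi\rangle)\big],
$$
and $\cosh\ge1$. ∎

*Proof of Lemma 3.4.* With $\delta=u^*-c$, the matrix $\delta\delta^T$ is feasible for (2.6). Its value is $2|\langle c,\delta\rangle|+|\delta|^2\ge1-|c|^2$. The computed matrix therefore satisfies
$$
4\sqrt{\Sigma[c]}+2\operatorname{tr}\Sigma\ge1-|c|^2 .
$$
Consider three events.

- We have $|\langle c,\xi\rangle|\ge\sqrt{\Sigma[c]}/100$ with probability at least $0.99$.
- Since $\mathbb E|\xi|^4\le3(\operatorname{tr}\Sigma)^2$, the Paley–Zygmund inequality [20] gives $|\xi|^2\ge\frac12\operatorname{tr}\Sigma$ with probability at least $1/12$.
- The constraint in (2.6) says that $\mathbb E\,\mathcal M(\xi)^2\preceq16I$. By Lemma 3.3(i) and Markov's inequality, $\|\xi\|_\circ\lesssim\sqrt{\log s}$ with probability at least $0.99$.

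All three hold with probability at least $1/20$. After the sign is chosen, they give
$$
|c+200\xi|^2\ge|c|^2+4\sqrt{\Sigma[c]}+2\operatorname{tr}\Sigma\ge1 .
$$
Hence $t\le200$, and $\|u-u^*\|_\circ\le4+200\|\xi\|_\circ\lesssim\sqrt{\log s}$. ∎

## 6 Conclusions

The intrinsic mean of points on a high-dimensional sphere is NP-hard to compute. For every fixed accuracy it can nevertheless be approximated in linear time, without any assumption on the data. The dependence on the accuracy is at most $\exp(\tilde O(\varepsilon^{-3/5}))$, and ETH excludes every exponent below $1/2$. For linear predictors with three bounded derivatives of the loss, the upper and lower exponents agree at $2/3$.

Two questions remain open. The first is the exact exponent for the mean. The second is whether the approximation scheme extends to rotation groups and Grassmannians, where the distance is no longer a function of a single inner product.

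## References

[1] B. Afsari. Riemannian $L^p$ center of mass: existence, uniqueness, and convexity. *Proc. Amer. Math. Soc.*, 2011.

[2] B. Afsari, R. Tron, R. Vidal. On the convergence of gradient descent for finding the Riemannian center of mass. *SIAM J. Control Optim.*, 2013.

[3] P. Alimonti, V. Kann. Some APX-completeness results for cubic graphs. *Theoret. Comput. Sci.*, 2000.

[4] J. Altschuler, E. Boix-Adserà. Wasserstein barycenters are NP-hard to compute. *SIAM J. Math. Data Sci.*, 2022.

[5] A. Anandkumar, R. Ge. Efficient approaches for escaping higher order saddle points in non-convex optimization. *COLT*, 2016.

[6] M. Arnaudon, L. Miclo. A stochastic algorithm finding generalized means on compact manifolds. *Stochastic Process. Appl.*, 2014.

[7] S. Buss, J. Fillmore. Spherical averages and applications to spherical splines and interpolation. *ACM Trans. Graph.*, 2001.

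[8] M. Cohen, Y. T. Lee, G. Miller, J. Pachocki, A. Sidford. Geometric median in nearly linear time. *STOC*, 2016.

[9] I. Dinur. The PCP theorem by gap amplification. *J. ACM*, 2007.

[10] G. Eichfelder, T. Hotz, J. Wieditz. An algorithm for computing Fréchet means on the sphere. *Optim. Lett.*, 2019.

[11] D. Feldman, M. Langberg. A unified framework for approximating and clustering data. *STOC*, 2011.

[12] M. Fornasier, H. Huang, L. Pareschi, P. Sünnen. Consensus-based optimization on the sphere: convergence to global minimizers and machine learning. *J. Mach. Learn. Res.*, 2021.

[13] A. Frieze, R. Kannan. Quick approximation to matrices and applications. *Combinatorica*, 1999.

[14] S. Goel, A. Klivans, P. Manurangsi, D. Reichman. Tight hardness results for training depth-2 ReLU networks. *ITCS*, 2021.

[15] M. Grötschel, L. Lovász, A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

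[16] H. Hirai, H. Nieuwboer, M. Walter. Interior-point methods on manifolds: theory and applications. arXiv:2303.04771, 2023.

[17] T. Hotz, S. Huckemann. Intrinsic means on the circle: uniqueness, locus and asymptotics. *Ann. Inst. Statist. Math.*, 2015.

[18] R. Impagliazzo, R. Paturi, F. Zane. Which problems have strongly exponential complexity? *J. Comput. System Sci.*, 2001.

[19] H. Karcher. Riemannian center of mass and mollifier smoothing. *Comm. Pure Appl. Math.*, 1977.

[20] J.-P. Kahane. *Some Random Series of Functions*, 2nd ed. Cambridge University Press, 1985.

[21] M. Ledoux, M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[22] D. Mixon, T. Needham, N. Willey. Certifiably correct Fréchet means in orbit spaces. arXiv:2610.24191, 2026.

[23] A. Nemirovski, C. Roos, T. Terlaky. On maximization of quadratic form over intersection of ellipsoids with common center. *Math. Program.*, 1999.

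[24] C. Papadimitriou, M. Yannakakis. Optimization, approximation, and complexity classes. *J. Comput. System Sci.*, 1991.

[25] S. Shalev-Shwartz, S. Ben-David. *Understanding Machine Learning*. Cambridge University Press, 2014.

[26] S. Shalev-Shwartz, O. Shamir, K. Sridharan. Learning kernel-based halfspaces with the 0-1 loss. *SIAM J. Comput.*, 2011.

[27] J. Tropp. An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.*, 2015.

[28] Y. Zhang, J. Lee, M. Wainwright, M. Jordan. Learning halfspaces and neural networks with random initialization. arXiv:1511.07948, 2015.
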